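# The sharp time step exponent of the Kalman particle filter on a fixed horizon, for the drift of the CIR model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman particle filter of He, Khedher and Spreij has an error bound $\mathcal O(N^{-1/2}+\delta^{1/2})$ for $N$ particles, time step $\delta$ and a fixed number of observations. We determine what becomes of the term $\delta^{1/2}$ when the observations fill a fixed time interval. Our model is a Cox–Ingersoll–Ross process with unknown drift and known volatility and initial value, observed in Gaussian noise of known variance. We compare the exact posterior with the Kalman posterior, which is the limit of the algorithm as $N\to\infty$ with vanishing jitter. For Feller index $\nu$, the largest total variation distance between the two over the interval has $L^p$-norm
$$\delta^{\min\{1/4,\ (\nu-1)^+/(3p)\}+o(1)}.$$
The lower bound already holds for the posterior mean. For $\nu\ge1$, the final error divided by $\delta^{1/4}$ has an explicit nonzero mixed Gaussian limit. Using the raw observation instead of the filtered state in the variance recursion raises $1/4$ to $1/2$ in the upper bound.

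*Keywords:* affine process, Kalman filter, particle filter, posterior distribution, lower bound, Feller condition

## 1 Introduction

We first describe the question and the related literature. Then we summarize the results and fix notation.

### 1.1 Problem description and background

The likelihood of a square root diffusion observed with noise is intractable. In term structure modeling it is commonly replaced by the likelihood of a Kalman filter that evaluates the state dependent variance at the filtered state [2, 4]. He, Khedher and Spreij [7] use a Kalman filter as the inner layer of a nested particle filter in the sense of [3]. An approximate inner layer leaves a bias that more particles cannot remove [12]. Theorem 5.9 of [7] bounds the total error after $k$ observations by $c_kN^{-1/2}+d_k\delta^{1/2}$.

These constants depend on $k$ and on the data. For fixed $k$, the observed period shrinks to a point as $\delta\to0$. Sampling a given period $[0,T]$ more often requires $k$ up to $T/\delta$. We ask whether the bound can be improved to cover this range.

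The closest work concerns filtering with small observation noise. Katzur, Bobrovsky and Schuss [8] and Picard [13, 14] compare Kalman type filters, and higher order corrections of them, with the optimal state estimate. A recent result for state dependent noise is [10]. Gloter and Jacod [6] find the rate $\delta^{1/4}$ for estimating a volatility from noisy data. Ning [11] relates the sampled and continuous likelihoods for the Cox–Ingersoll–Ross (CIR) drift without noise. We know of no earlier sharp rate for the distance between the Kalman and exact parameter posteriors on a fixed horizon.

### 1.2 Contribution

We consider the CIR model with both drift parameters unknown and a prior density bounded above and below on a rectangle. The volatility, the initial value and the observation equation are known. We prove three results.

1. For the standard inner layer, the $L^p$-norm over the data of the largest posterior error on $[0,T]$ has exponent exactly $\min\{1/4,(\nu-1)^+/(3p)\}$ (Theorem 4.8). For $\nu\le1$ it therefore decays more slowly than any power of $\delta$. This holds with frozen or exact transition moments, and however negative state estimates are treated.
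2. For $\nu\ge1$ we find the limit law of the error at time $T$ (Theorem 4.9). It forces the constant $d_{T/\delta}$ to grow at least like $\delta^{-1/4}$.
3. A modified inner layer of the same cost has exponent at least $\min\{1/2,(\nu-1)^+/(3p)\}$. It evaluates the state dependent variance at the noisy observation itself.

Informally, the exact likelihood uses the known quadratic variation of the state through Itô's formula. The standard Kalman likelihood in effect estimates this quadratic variation again, and pays the rate $\delta^{1/4}$ of [6]. The second exponent arises because the filtering error is as large as the state at the level $\delta^{1/3}$, which is reached with probability about $\delta^{(\nu-1)^+/3}$.

### 1.3 Organization of the paper

Section 2 gives the model and Section 3 the two inner layers. Section 4 contains the convergence analysis and ends with the main theorems. Section 5 concludes. The Appendix collects facts about the CIR process.

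### 1.4 Notation

We write $(f,\mu)=\int f\,d\mu$, and $\|\mu\|$ for the total variation norm. A probability measure $\mu$ on the parameter set has mean $\bar\theta(\mu)$. For $u\in\mathbb R^2$, $\mathcal D_\mu u$ is the signed measure $u\cdot(\theta-\bar\theta(\mu))\,\mu(d\theta)$.

Throughout, $\delta$ is small and $L=\log^2(1/\delta)$. An event is *negligible* if its probability is $O(\delta^q)$ for every $q$. We write $U\prec V$, or $U=O_\prec(V)$, if $\{|U|>L^CV\}$ is negligible for some constant $C$, uniformly in time indices and parameters. The bound $V$ always lies between two fixed powers of $\delta$. By a union bound, such estimates hold simultaneously in the time indices. We use two facts repeatedly.

**(F1)** For square integrable martingale differences $\xi_j$, let $Q=\sum(\xi_j^2+\mathbb E[\xi_j^2\mid\text{past}])$. Then $\mathbb P(|\sum\xi_j|\ge u,\ Q\le w)\le2e^{-u^2/(2w)}$ [1, Theorem 2.1]. Taking dyadic values of $w$ shows that $Q\prec V$ implies $\sum\xi_j\prec\sqrt V$. The same holds for the supremum of a continuous martingale with quadratic variation $Q$.

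**(F2)** If $U\prec V$ on an event of $\mathcal G$, $V$ is $\mathcal G$-measurable and $\mathbb EU^2\le\delta^{-C}$, then $\mathbb E[U\mid\mathcal G]\prec V$ on that event. This follows from the Cauchy–Schwarz and Markov inequalities.

## 2 Set up

### 2.1 The state space model

Let $\theta=(a,\alpha)$ and $b_\theta(x)=a-\alpha x$. The model is
$$dX_t=b_\theta(X_t)\,dt+\sigma\sqrt{X_t}\,dW_t,\qquad x_k=X_{k\delta},\qquad y_k=x_k+\sqrt h\,v_k,$$
where the $v_k$ are independent standard normal variables, independent of $W$.

**Assumption 2.1.** The positive numbers $x_0,\sigma,h,T$ are fixed and known. The prior $\mu_0$ has a density, bounded and bounded away from zero, on a compact rectangle $D\subset(0,\infty)^2$. The data are generated by $\theta^*=(a^*,\alpha^*)\in D$.

This assumption is in force throughout. Put $n=\lfloor T/\delta\rfloor$ and $\mathcal Y_k=\sigma(y_{1:k})$, and let $\mu_k$ be the posterior given $y_{1:k}$. The *Feller index* is $\nu=2a^*/\sigma^2$. We measure rates in units of $\sqrt h$ and time in units of $\sqrt h/\sigma^2$. Thus from now on $\sigma=h=1$.

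A vector of yields $Hx_k+H^0$ in Gaussian noise, with $H\neq0$, $H^0$ and the nonsingular noise covariance known, reduces to this model by generalized least squares. Loadings that depend on $\theta$, as in the experiments of [7], are not covered.

### 2.2 The posterior given the path

Put $F(x)=(\log x,-x)$ and $H_\theta(x)=(a-b_\theta(x)^2)/(2x)$. On paths that stay positive, Girsanov's theorem and Itô's formula give the log-likelihood
$$G_t(\theta)=\theta\cdot(F(X_t)-F(x_0))+\int_0^tH_\theta(X_u)\,du. \tag{2.1}$$
On such paths, the posterior given $X_{[0,t]}$ is $\Pi_t\propto e^{G_t}\mu_0$.

## 3 The Kalman posterior

### 3.1 The inner layer

Let $\lambda\in\{0,1\}$ and $\lambda_k=\lambda\mathbf 1\{k>\delta^{-1/2}\}$. We call $\lambda=0$ the *standard* filter and $\lambda=1$ the *modified* filter.

**Algorithm 3.1 (inner layer for a given $\theta$).**

*Initialization:* $B_0=x_0$ and $K_0=0$.

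*Prediction:* with $\check x_k=(1-\lambda_k)B_k+\lambda_ky_k$, put
$$m_{k+1}=B_k+\delta b_\theta(B_k)+\delta^2R_k,\qquad P_{k+1}=(1-2\alpha\delta)K_k+\delta\check x_k+\delta^2R_k'.$$

*Update:* for $k\geq1$, put
$$\iota_k=y_k-m_k,\qquad K_k=\frac{P_k}{1+P_k},\qquad B_k=m_k+K_k\iota_k.$$

Here $R_k$ and $R_k'$ are any affine functions of $(B_k,K_k,\check x_k)$ whose coefficients are bounded in $C^1(D)$, uniformly in $\delta$. Since $h=1$, the gain $K_k$ is also the filtered variance. If some $B_k$ or $P_k$ is not positive, the filter may continue by any measurable rule that keeps $P_k\ge0$.

With $\lambda=0$ this includes the extended Kalman filter. It also includes propagation of the mean and variance through the exact transition, or through the frozen volatility transition (4.8) of [7].

The *Kalman posterior* is
$$\hat\mu_k\propto e^{\hat\ell_k}\mu_0,\qquad \hat\ell_k(\theta)=-\frac12\sum_{j\le k}\Big(\log(1+P_j)+\frac{\iota_j^2}{1+P_j}\Big).$$

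### 3.2 The outer layer

The recursive Kalman particle filter carries $N$ triples $(\theta,B,K)$, with $\theta$ initially drawn from $\mu_0$. At each step it jitters $\theta$, performs one step of Algorithm 3.1, weights by the $N(m_k,1+P_k)$ density at $y_k$, and resamples. Let $\mu_k^N$ be the empirical law of the parameters.

**Lemma 3.2.** *Fix $\delta$ and the data. Suppose that the filter step is continuous in $(\theta,B,K)$ and that the mean jitter size tends to zero uniformly as $N\to\infty$, as under Assumption 4.1 of [7]. Then $(f,\mu_k^N)\to(f,\hat\mu_k)$ in probability for continuous $f$.*

*Proof.* By induction, the empirical law of the triples converges weakly, in probability, to the image of $\hat\mu_k$ under $\theta\mapsto(\theta,B_k,K_k)$. Indeed, jittering does not change the weak limit. The filter step is continuous, and the weights are continuous, bounded and positive. Resampling adds an error of order $N^{-1/2}$. ∎

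The proof in [7] applies Bayes' rule exactly to the frozen volatility transition, which produces non-Gaussian measures. Our results concern the recursion for the mean and variance, which are the quantities the algorithm stores.

## 4 Convergence analysis

Fix $\kappa\in(0,1/3)$ and put $r=\delta^{1/3-\kappa}$. We expand both posteriors until the filter reaches the level $r$.

A star marks the filter run with $\theta^*$, and unstarred quantities belong to a general $\theta\in D$. A dot denotes the derivative in a bounded direction $\dot\theta=(\dot a,\dot\alpha)$. Put $e_k=x_k-m_k$, so that $\iota_k=v_k+e_k$.

An index $k$ is *admissible* if $k\delta\le T+1$ and $m_j^*\ge r/2$ for all $j\le k$. This event belongs to $\mathcal Y_{k-1}$. We also use the stopping time
$$\tau=n\wedge\min\{k:m^*_{k+1}<r\}.$$

In the proofs we clip $m_k$ to $[\delta,1/\delta]$ and $P_k$ to $[0,1]$, which supplies the moments needed in (F2). By Lemma 4.1, outside a negligible event neither this clipping nor the rule at zero is used at an admissible index. In Sections 4.1–4.3 the data may be generated by any parameter in $D$.

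### 4.1 Scales and windows

To a level $x\in[r/4,2L]$ we attach the scales
$$\gamma=\sqrt{\delta x},\qquad s=\sqrt{\delta/x},\qquad\eta=\delta^{1/4}x^{-3/4}.$$
They will be the sizes of the gain, of $\dot m$, and of the relative filtering error. They satisfy
$$\delta=\gamma s,\qquad\sqrt\gamma=\eta x,\qquad s=\eta\sqrt\gamma,\qquad\gamma\prec s\prec\eta^2,\qquad\eta\le3\delta^{3\kappa/4}.\tag{4.1}$$
An index $k$ on a scale means evaluation at $x_k$.

Let $\Omega_0$ be the event on which (A.1) and (A.2) of the Appendix hold and $|v_j+\dots+v_k|\le L\sqrt{k-j+1}$ for all $j\le k\le(T+2)/\delta$. Its complement is negligible. On $\Omega_0$, if $x_k\ge r/4$ and $1\le w\le1/\eta_k$, then
$$x_j/x_k-1\prec\sqrt w\,\eta_k\qquad\text{for }|j-k|\le w/\gamma_k.\tag{4.2}$$

The *window* of $k$ is $J_k=\{j\ge1:k-L/\gamma_k\le j<k\}$, with first element $j_0$. On a window the scales are constant up to factors $1+o(1)$, and we drop their index. If $z_{j+1}=(1-\rho_j)z_j+f_j$ with $0\le\rho_j\le1$, summation by parts gives
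$$|z_k-\pi z_{j_0}|\le\max_{j\in J_k}|f_j+\dots+f_{k-1}|,\qquad\pi=\prod_{j\in J_k}(1-\rho_j).\tag{4.3}$$

We always have $\rho_j\ge c\gamma_j$ for $j>\delta^{-1/2}$. If $j_0>1$, the window has about $L/\gamma_k\ge\sqrt{L/\delta}$ elements. Then $\pi\le e^{-c'L}$, and the term $\pi z_{j_0}$ can be dropped. If $j_0=1$, we use the initial values
$$e_1\prec\sqrt\delta,\quad P_1=\delta x_0+O(\delta^2),\quad\dot m_1=\delta(\dot a-\dot\alpha x_0)+O(\delta^2),\quad\dot P_1=O(\delta^2).$$

Put $k_1=\lceil L^2\delta^{-1/2}\rceil$. A window that meets $[1,k_1]$ has length $o(k_1)$. Going back a bounded number of windows from $k\ge k_1$, we therefore stay above $k_1/2$.

### 4.2 Tracking

**Lemma 4.1.** *On $\Omega_0$, simultaneously for all $\theta\in D$ and admissible $k$, we have $B_k>0$ and:*

1. *$0<P_k\le2\gamma_k$, and $P_k\ge c\gamma_k$ if $k>\delta^{-1/2}$;*
2. *$e_k\prec\sqrt{\gamma_k}$, and $P_k-\gamma_k\prec\eta_k\gamma_k$ if $k\ge k_1/2$;*
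3. *$\dot m_k\prec s_k$ and $\dot P_k\prec s_k^2$.*

*Proof.* We use induction on $k$. Assume for $j<k$ that item 1 holds and that
$$|e_j|\le\sqrt{\eta_j}\,x_j,\qquad|\dot m_j|\le s_j/\sqrt{\eta_j},\qquad|\dot P_j|\le s_j.$$
These bounds are weaker than the claims by a power of $\delta$, so logarithms do not accumulate. They imply $x_k\ge r/4$, $\iota_j\prec1$, $B_j>0$, and
$$m_{j+1}=m_j+K_j\iota_j+\delta b_\theta(m_j)+O_\prec(\delta\gamma),\tag{4.4}$$
$$P_{j+1}=(1-K_j)P_j+\delta m_j+\lambda_j\delta\iota_j+O_\prec(\delta\gamma).\tag{4.5}$$

*The variance.* On $J_k$, (4.5) reads
$$P_{j+1}-\gamma_k=(1-P_j-\gamma_k)(P_j-\gamma_k)+\delta(x_j-x_k)+\lambda_j\delta v_j-(1-\lambda_j)\delta e_j+O_\prec(\delta\gamma).$$
By (4.2) and (4.3),
$$P_k-\gamma_k=\pi(P_{j_0}-\gamma_k)+O_\prec\big(\eta\gamma+s\max_{J_k}|e_j|\big),\qquad0\le\pi\le(1-\gamma_k)^{k-j_0}.\tag{4.6}$$
The error term is $\prec\sqrt\eta\,\gamma$. If $j_0=1$ and $k>\delta^{-1/2}$, then $\pi\le e^{-\sqrt{x_0}/2}$. This proves item 1, apart from positivity for $k\le\delta^{-1/2}$, which follows directly from (4.5).

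*The mean.* By (4.4),
$$e_{j+1}=(1-K_j)e_j-K_jv_j+(x_{j+1}-x_j)+O_\prec(\delta).$$
The last two terms have partial sums $\prec\sqrt\gamma$ on $J_k$. By (4.5), $K_{i+1}-K_i=\lambda_i\delta v_i+O_\prec(\gamma^2)$. With $V_i=v_j+\dots+v_i\prec\gamma^{-1/2}$, summation by parts gives
$$\sum_{i=j}^{k-1}K_iv_i\prec\sqrt\gamma+\delta\Big|\sum_{i=j}^{k-2}\lambda_iv_iV_i\Big|.$$
Since $2v_iV_i=V_i^2-V_{i-1}^2+v_i^2$, the last term is $\prec\delta/\gamma\le\sqrt\gamma$. Hence $e_k\prec\sqrt\gamma$. Inserting this in (4.6) completes item 2.

*The derivatives.* We have $\dot K=(1-K)^2\dot P$ and $\dot B=(1-K)\dot m+\dot K\iota$. Therefore
$$\dot P_{j+1}=(1-K_j)^2\dot P_j+O_\prec(\delta(s+|\dot m_j|)),\qquad\dot m_{j+1}=(1-K_j)\dot m_j+\dot P_j\iota_j+O_\prec(\delta).$$
The first relation gives $\dot P_i\prec s(s+\max_{J_i}|\dot m_j|)$ for $i\le k$. Thus the maximum and the total variation of $\dot P$ on $J_k$ are $\prec s^2/\sqrt\eta$. Partial sums of $\iota$ on $J_k$ are $\prec\gamma^{-1/2}$, so those of $\dot P\iota$ are $\prec\sqrt\eta\,s$. Hence $\dot m_k\prec s$, and then $\dot P_k\prec s^2$. ∎

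From now on we evaluate the scales at $m_k^*$. This changes them by factors $1+O_\prec(\eta_k)$ and makes them predictable. Put $\bar\eta_k=\max_{j\le k}\eta_j$. Item 3 gives
$$m_k-m_k^*\prec s_k,\qquad K_k-K_k^*\prec s_k^2.\tag{4.7}$$
By (4.2) and item 2, if $k\le\tau$, then all indices up to $k+2\eta_k^{-1/2}/\gamma_k$ are admissible on $\Omega_0$. By (A.3), summing over admissible indices,
$$\sum s_j^2\prec1.\tag{4.8}$$

### 4.3 Innovations

Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal Y_{k-1}]$ and put
$$\bar e_k=\mathbb E_ke_k,\qquad w_k=\mathbb E_ke_k^2-P_k,\qquad\bar\iota_k=\iota_k-\bar e_k=y_k-\mathbb E_ky_k.$$
The next lemma is a discrete time, level dependent version of the efficiency estimates in [13, 14].

**Lemma 4.2.** *For admissible $k$, $\bar e_k\prec s_k$ and $w_k\prec\eta_k\gamma_k$.*

*Proof.* Fix $j<k$. Let $A\in\mathcal Y_{k-1}$ be the event that $k$ is admissible and $j=(k-\lceil3L/\gamma_k\rceil)^+$. Up to a negligible event, $A$ is contained in
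$$A'=\{r/4\le x_j\le L,\ (k-j)\sqrt{\delta x_j}\le4L\}.$$
For $j<i\le k$, put $x_i^0=x_j+\sqrt{x_j}(W_{i\delta}-W_{j\delta})$ and $d_i=x_i-x_i^0$. On $A'$ the time interval has length $\prec s$, so (A.2) and (F1) give $d_i\prec s$. Consequently $\sum d_i^2\prec\eta^2$, and
$$\Lambda:=\exp\Big(-\sum_{j<i<k}(d_iv_i+d_i^2/2)\Big)=1+O_\prec(\eta).$$

Under $\tilde{\mathbb P}=\Lambda\mathbb P$, the pair $(W,v_{1:j})$ keeps its law. The variables $y_i-x_i^0$, $j<i<k$, are independent standard normal and independent of this pair. Hence the linear Kalman filter
$$m^0_{j+1}=x_j,\quad P^0_{j+1}=\delta x_j,\quad m^0_{i+1}=m_i^0+K_i^0(y_i-m_i^0),\quad P^0_{i+1}=K_i^0+\delta x_j,$$
with $K^0=P^0/(1+P^0)$, is exact under $\tilde{\mathbb P}$ given the full past at time $j$. For $e^0=x_k^0-m_k^0$ this yields
$$\mathbb E_k[\mathbf 1_{A'}\Lambda e^0]=0,\qquad\mathbb E_k[\mathbf 1_{A'}\Lambda((e^0)^2-P_k^0)]=0.\tag{4.9}$$

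On $A$ we compare the two filters:
$$P_{i+1}-P^0_{i+1}=(1-K_i)(1-K_i^0)(P_i-P_i^0)+\delta(m_i-x_j)+\lambda_i\delta\iota_i+O_\prec(\delta\gamma),$$
$$m_{i+1}-m^0_{i+1}=(1-K_i^0)(m_i-m_i^0)+(K_i-K_i^0)(v_i+e_i)+O_\prec(\delta).$$
By (4.3), $P_i-P_i^0\prec\eta\gamma$ on $J_k\cup\{k\}$. Then (4.3), with (F1) for the terms in $v_i$, gives $m_k-m_k^0\prec s$. It follows that
$$e_k-\Lambda e^0\prec s,\qquad(e_k^2-P_k)-\Lambda((e^0)^2-P_k^0)\prec\eta\gamma.$$

We take conditional expectations and use (4.9). A negligible event $\mathcal N$ is harmless also for the terms containing $\Lambda$. Indeed, $\mathbb E[\Lambda^2\mid W]\le e^{\sum d_i^2}$ gives
$$\tilde{\mathbb P}(\mathcal N\cap A')\le\mathbb P\big(A',\ \textstyle\sum d_i^2>1\big)+2\,\mathbb P(\mathcal N)^{1/2},$$
and under $\tilde{\mathbb P}$ the variable $e^0$ is conditionally Gaussian with bounded variance on $A'$. ∎

**Lemma 4.3.** *Let $u_j\prec U_j$ be $\mathcal Y_{j-1}$-measurable. Over any interval of admissible indices, $\sum u_j\iota_j$ and $\sum u_j(\iota_j^2-1)$ are $\prec(\sum U_j^2)^{1/2}$. The same holds with $\bar\iota_j$ or $v_j$ in place of $\iota_j$.*

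*Proof.* We may truncate $u_j$ at a power of $1/\delta$. Then (F1) applies to $\bar\iota_j$ in the filtration $\mathcal Y_j$. It applies to $v_j$, $v_j^2-1$ and $e_jv_j$ in the filtration $\sigma(W,v_{1:j})$. The remaining sums $\sum u_j\bar e_j$ and $\sum u_je_j^2$ are $\prec\sum U_js_j$, and we use Cauchy–Schwarz and (4.8). For $\bar\iota_j^2$, replace $e_j$ by $e_j-\bar e_j$. ∎

Call a summand a *remainder* if it is $\prec\eta_j^2s_j^2$, or if it has one of the forms in Lemma 4.3 with $u_j\prec\eta_j^2s_j$. By (4.8), remainders sum to $O_\prec(\bar\eta_k^2)$ over $j\le k$. Note that $s^3\prec\eta^2s^2$ and $s^2\prec\eta^2s$.

**Lemma 4.4.** *Suppose that on $(0,2L]$ we have $\Psi^{(i)}(x)\prec x^{-i}$ for $1\le i\le4$ and $H^{(i)}(x)\prec x^{-1-i}$ for $i=1,2$. Put $\psi=\Psi'$. For $k\le\tau$,*
$$\sum_{j\le k}\psi(m_j)K_j\iota_j=\Psi(m_{k+1})-\Psi(x_0)-\delta\sum_{j\le k}\big(b_\theta\psi+\tfrac12x\psi'\big)(m_j)+O_\prec(\bar\eta_k^2),\tag{4.10}$$
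$$\delta\sum_{j\le k}H(m_j)=\int_0^{k\delta}H(X_t)\,dt+O_\prec(\bar\eta_k^2).\tag{4.11}$$

*Proof.* Let $\Delta$ denote the forward difference, and evaluate functions at $m_j$. By (4.4),
$$\Delta\Psi=\psi K\iota+\delta b_\theta\psi+\tfrac12\psi'K^2\iota^2+O_\prec(s^3).$$
As $\psi'K^2\prec s^2$, replacing $\iota^2$ by $1$ costs a remainder. By (4.5),
$$\psi'K^2=\delta m\psi'+\lambda_j\delta\psi'\iota-\psi'\Delta P+O_\prec(s^3).$$
The second term is a remainder because $\delta\psi'\prec\eta^2s$. For the third,
$$\psi'\Delta P=\Delta(\psi'P)-P\psi''K\iota+O_\prec(\eta^2s^2),$$
where $\psi'P\prec\eta^2$ and $P\psi''K\prec\eta^2s$. Summing gives (4.10).

For (4.11), note that
$$\int_{(j-1)\delta}^{j\delta}H(X_t)\,dt-\delta H(m_j)=\delta H'(m_j)(\iota_j-v_j)+O_\prec(\eta^2s^2).$$
All terms on the right are remainders. ∎

### 4.4 The sensitivity of the filter

The data are now generated by $\theta^*$. Define $\chi_1=0$ and
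$$\chi_{k+1}=(1-K_k^*)\chi_k+\iota_k^*,\qquad\zeta_k=\tfrac32\delta F'(m_k^*)\chi_k,\qquad M_k=\sum_{j\le k}\zeta_j\bar\iota_j.$$
Then $M$ is an $\mathbb R^2$-valued martingale. By (4.3) and Lemma 4.3, at admissible indices $\chi_k\prec\gamma_k^{-1/2}$, $\zeta_k\prec\eta_ks_k$ and $M_k\prec\bar\eta_k$.

Let $\psi(x)=\dot\theta\cdot F'(x)=\dot a/x-\dot\alpha$. The next lemma is where the two filters differ.

**Lemma 4.5.** *Put $z_k=\dot m_k-P_k\psi(m_k)$. For admissible $k$ we have $z_k\prec\eta_ks_k$. If also $k\ge k_1$, then*
$$z_k=(1-\lambda)\,\dot\theta\cdot\zeta_k+O_\prec(\eta_k^2s_k).$$

*Proof.* We omit the index $j$ on the right hand sides. Differentiating Algorithm 3.1 and using Lemma 4.1 gives
$$\dot m_{j+1}=(1-K)\dot m+\dot P\iota+\delta m\psi+O_\prec(s^3),$$
$$\dot P_{j+1}=(1-K)^2\dot P+(1-\lambda_j)\delta\dot m-2\dot\alpha\delta K+O_\prec(\delta s^2).\tag{4.12}$$
By (4.4),
$$\psi(m_{j+1})=\psi+\psi'K\iota+O_\prec(\eta^2s).\tag{4.13}$$
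Multiply (4.5) by (4.13) and subtract the result from $\dot m_{j+1}$. This gives
$$z_{j+1}=(1-K)z+g\iota+O_\prec(s^3),\qquad g=\dot P-\lambda_j\delta\psi-P^2\psi'\prec s^2.\tag{4.14}$$
Now (4.3) and Lemma 4.3 give $z_k\prec s^2\gamma^{-1/2}=\eta s$.

Next consider an index $i$ whose window lies above $k_1/2$, and put $c_i=\delta(\frac{1-\lambda}2\psi(m_i)-\dot\alpha)$. On $J_i$ we have $\dot m_j=K_j\psi(m_i)+O_\prec(\eta s)$. Hence (4.12) becomes
$$\dot P_{j+1}-c_i=(1-K_j)^2(\dot P_j-c_i)+O_\prec(\gamma\eta s^2),$$
and so $\dot P_i=c_i+O_\prec(\eta s^2)$. Lemma 4.1 also gives $-P_i^2\psi'(m_i)=\delta\dot a/m_i+O_\prec(\eta s^2)$. Therefore
$$g_i=\tfrac32(1-\lambda)\,\delta\psi(m_i)+O_\prec(\eta s^2).$$

On the other hand, (4.13) for the starred filter, together with (4.7), gives
$$\dot\theta\cdot\zeta_{j+1}=(1-K)\,\dot\theta\cdot\zeta+(\tfrac32\delta\psi+u)\iota+O_\prec(s^3)$$
with a predictable $u\prec\eta s^2$. Thus $z-(1-\lambda)\dot\theta\cdot\zeta$ satisfies (4.14) with a predictable coefficient $\prec\eta s^2$ in place of $g$. Apply (4.3) and Lemma 4.3 once more. ∎

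### 4.5 Averaging

**Lemma 4.6.** *Let $k\le\tau$.*

1. *If $u_j$ is a fixed product of powers of $\delta$ and $m_j^*$, then*
$$\Big|\sum_{j\le k}u_js_j^2\sqrt{\gamma_j}\,\chi_j\Big|+\Big|\sum_{j\le k}u_js_j^2(2\gamma_j\chi_j^2-1)\Big|\prec\bar\eta_k^{1/4}\max_{j\le k}u_j.$$
2. *$\sqrt\delta\sum_{j\le k}\bar e_j^*\prec\bar\eta_k^{1/2}$ and $\sum_{j\le k}\zeta_j\bar e_j^*\prec\bar\eta_k^{3/2}$.*
3. *For every $\theta$, $\sum_{j\le k}\zeta_j\iota_j=M_k+O_\prec(\bar\eta_k^{5/4})$.*

*Proof.* Items 1 and 2 involve only the starred filter, and we omit the stars there. From $k_1$ on, divide time into consecutive blocks, where a block starting at $i\le\tau$ has the predictable length $l=\lceil\eta_i^{-1/2}/\gamma_i\rceil$. Scales without an index refer to $i$.

On a block, $m_j/m_i$ and $K_j/\gamma$ are $1+O_\prec(\eta^{3/4})$. The weight $ls^2$ of a block is of order $\eta^{3/2}$, and by (4.8) the weights sum to $O_\prec(1)$. The indices below $k_1$ and an incomplete last block together have $\sum s_j^2\prec\bar\eta_k^{3/2}$, so termwise bounds suffice for them.

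*Item 1.* Sum the following identities over a block:
$$K\chi=\iota-\Delta\chi,\qquad(2K-K^2)\chi^2=\iota^2+2(1-K)\chi\iota-\Delta(\chi^2).$$
By Lemma 4.3, the block sums of $\sqrt\gamma\chi_j$ and of $2\gamma\chi_j^2-1$ are
$$\prec\sqrt{l/\gamma}+1/\gamma+\eta^{3/4}l\prec\eta^{1/4}l.$$
Freezing $u_js_j^2$ on each block and summing over the blocks proves item 1.

*Item 2.* With $\xi_j=\int_{j\delta}^{(j+1)\delta}\sqrt X\,dW$, we have
$$e_{j+1}=(1-K_j)e_j-K_jv_j+\xi_j+O_\prec(\delta\sqrt\gamma).$$
Also $\mathbb E_j\xi_j^2=\delta m_j+O_\prec(\delta s)$. Using (4.5), Lemma 4.2, (F2) and the identity $(1-K)P=K$, we obtain
$$\begin{aligned}
\mathbb E_j\bar e_{j+1}&=(1-K_j)\bar e_j+O_\prec(\gamma\eta s),\\
\mathbb E_jw_{j+1}&=(1-K_j)^2w_j+O_\prec(\gamma^2\eta^2),\\
\mathbb E_j[\chi_{j+1}\bar e_{j+1}]&=(1-K_j)^2\chi_j\bar e_j+(1-K_j)w_j+O_\prec(\gamma\eta^2).
\end{aligned}$$
The processes $\bar e$, $w$ and $\chi\bar e$ are $\prec s$, $\eta\gamma$ and $\eta$, respectively. Sum each relation over the block, replace $K_j$ by $\gamma$, and apply $\mathbb E_i$. The differences telescope, and $l\gamma\eta^{3/4}\le1$. We get, in this order,
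$$\mathbb E_i\sum\bar e_j\prec s/\gamma,\qquad\mathbb E_i\sum w_j\prec\eta,\qquad\mathbb E_i\sum\chi_j\bar e_j\prec\eta/\gamma.$$

After freezing $F'(m_j)$, the block sum of $\zeta_j\bar e_j$ thus has conditional mean $\prec\eta^{3/2}ls^2$. The block sum itself is $\prec\eta ls^2$. The conditional means add up to $O_\prec(\bar\eta_k^{3/2})$. By (F1), the centered block sums add up to $O_\prec(\bar\eta_k^{7/4})$. The argument for $\sqrt\delta\,\bar e_j$ is the same with one factor $\eta$ less.

*Item 3.* We have $\iota_j=\bar\iota_j+\bar e_j^*-(m_j-m_j^*)$. For $j\ge k_1$, integrating the first bound of Lemma 4.5 from $\theta^*$ to $\theta$ gives
$$m_j-m_j^*=\gamma_j(\theta-\theta^*)\cdot F'(m_j^*)+O_\prec(\eta_js_j).$$
The integration is justified by Fubini's theorem. The exceptional points of the segment have negligible expected measure, and on $\Omega_0$ the integrand is bounded uniformly in $\theta$ by a power of $1/\delta$. Now use item 2, and item 1 with $u_j\prec\eta_j$. ∎

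### 4.6 Expansion of the two posteriors

We compare both posteriors with $\tilde\mu_k\propto e^{\tilde G_k}\mu_0$, where
$$\tilde G_k(\theta)=\theta\cdot(F(m^*_{k+1})-F(x_0))+\delta\sum_{j\le k}H_\theta(m_j^*).$$
For $k\le\tau$, (4.8) shows that $\nabla\tilde G_k$ and $\nabla G_{k\delta}$ are $\prec1$ uniformly on $D$. In particular, the density of $\tilde\mu_k$ is $\prec1$.

**Proposition 4.7.** *For $k\le\tau$ we have $\|\mu_k-\tilde\mu_k\|\prec\bar\eta_k^2$. Moreover,*
$$\|\hat\mu_k-\tilde\mu_k-\mathcal D_{\tilde\mu_k}M_k\|\prec\bar\eta_k^{5/4}\quad\text{if }\lambda=0,\qquad\|\hat\mu_k-\tilde\mu_k\|\prec\bar\eta_k^2\quad\text{if }\lambda=1.$$

*Proof.* If $\mu'\propto e^f\mu$ and $\|f\|_\infty\le1$, then
$$\|\mu'-\mu-(f-(f,\mu))\mu\|\le C\|f\|_\infty^2.\tag{4.15}$$

*The exact posterior.* We first work under the law $\bar{\mathbb P}$ in which the generating parameter is drawn from $\mu_0$. Sections 4.1–4.3 hold uniformly in that parameter. Since $H_\theta$ is a linear combination of $1/x$, $1$ and $x$, (4.11) gives, uniformly in $\theta$,
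$$G_{k\delta}(\theta)-\tilde G_k(\theta)=\theta\cdot F'(m_{k+1}^*)\,e^*_{k+1}+O_\prec(\bar\eta_k^2).$$
The first term on the right is $\prec\bar\eta_k$. By (4.15), in total variation,
$$\Pi_{k\delta}=\tilde\mu_k+e^*_{k+1}\,\mathcal D_{\tilde\mu_k}F'(m^*_{k+1})+O_\prec(\bar\eta_k^2).$$
Now $\mu_k=\bar{\mathbb E}[\Pi_{k\delta}\mid\mathcal Y_k]$. Lemma 4.2 and (F2) give $\bar{\mathbb E}[e^*_{k+1}\mid\mathcal Y_k]\prec s_k$. As $s/x=\eta^2$, the first claim holds under $\bar{\mathbb P}$.

On $\{k\le\tau\}$, the gradient bound gives $\int e^{G_{k\delta}(\theta)-G_{k\delta}(\theta^*)}\mu_0(d\theta)\ge L^{-C}$ outside a $\mathbb P_{\theta^*}$-negligible event. On positive paths this integral is the density of $\bar{\mathbb P}$ with respect to $\mathbb P_{\theta^*}$ up to time $k\delta$. Hence the exceptional event is negligible under $\mathbb P_{\theta^*}$ too.

*The Kalman posterior.* Differentiation gives
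$$\dot\theta\cdot\nabla\hat\ell_k=\sum_{j\le k}\Big(\psi(m_j)K_j\iota_j+(1-K_j)z_j\iota_j+\tfrac12\dot P_j(1-K_j)\big((1-K_j)\iota_j^2-1\big)\Big).$$
The last term and $K_jz_j\iota_j$ consist of remainders. For the first term, use (4.10) with $\Psi=\dot\theta\cdot F$ and note that $\dot H_\theta=-b_\theta\psi-\frac12x\psi'$. By (4.7), its sum is $\dot\theta\cdot\nabla\tilde G_k+O_\prec(\bar\eta_k^2)$.

By Lemma 4.3, the indices below $k_1$ contribute $O_\prec(\bar\eta_k^2)$ to $\sum z_j\iota_j$ and to $\sum\zeta_j\iota_j$. Lemmas 4.5 and 4.6 therefore yield
$$\nabla\hat\ell_k(\theta)=\nabla\tilde G_k(\theta)+(1-\lambda)\big(M_k+O_\prec(\bar\eta_k^{5/4})\big)+O_\prec(\bar\eta_k^2).\tag{4.16}$$

Integrate from $\theta^*$ to $\theta$, using Fubini's theorem as before. The resulting estimate holds simultaneously on any net of polynomial size in $D$. It extends to all of $D$, because on $\Omega_0$ the gradients are uniformly bounded by a power of $1/\delta$. Now apply (4.15). ∎

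### 4.7 The rate of convergence

Put $\omega=(\nu-1)^+$ and
$$E_\delta=\max_{k\le n}\|\hat\mu_k-\mu_k\|,\qquad E_\delta'=\max_{k\le n}|\bar\theta(\hat\mu_k)-\bar\theta(\mu_k)|.$$
In the next theorem, $\|\cdot\|_p$ is the norm over the data.

**Theorem 4.8.** *Let Assumption 2.1 hold, let $1\le p<\infty$, and let $\delta\to0$.*

1. *For the standard filter, both $\|E_\delta\|_p$ and $\|E_\delta'\|_p$ equal $\delta^{\min\{1/4,\ \omega/(3p)\}+o(1)}$.*
2. *For the modified filter, $\|E_\delta\|_p\le\delta^{\min\{1/2,\ \omega/(3p)\}+o(1)}$. If $\nu\ge1$, then also $E_\delta=O_{\mathbb P}(\delta^{1/2}L^C)$ for some $C$.*

*Proof.* Let $X_*=\min_{[0,T]}X$. On $\Omega_0$, $\bar\eta_\tau$ is within constant factors of $\delta^{1/4}(X_*\vee r)^{-3/4}$, and $\tau<n$ implies $X_*\le2r$. By (A.4), for $q>0$,
$$\mathbb P(\tau<n)\le r^{\omega+o(1)},\qquad\mathbb E\bar\eta_\tau^q=\delta^{\min\{q/4,\ \omega/3+\kappa(3q/4-\omega)\}+o(1)}.\tag{4.17}$$

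*Upper bounds.* Proposition 4.7 gives, outside a negligible event,
$$E_\delta\le2\cdot\mathbf 1\{\tau<n\}+L^C\bar\eta_\tau^{1+\lambda}.$$
Use (4.17) and then let $\kappa\downarrow0$. Note also that $E_\delta'\le CE_\delta$. If $\nu\ge1$, then $X_*>0$ almost surely, so $\mathbb P(\tau=n)\to1$ and $\bar\eta_\tau=O_{\mathbb P}(\delta^{1/4})$. This gives the last assertion.

*Lower bound.* Let $\lambda=0$. By Proposition 4.7, for $k\le\tau$,
$$\bar\theta(\hat\mu_k)-\bar\theta(\mu_k)=\operatorname{Cov}(\tilde\mu_k)M_k+O_\prec(\bar\eta_k^{5/4}).$$
Since $\tilde\mu_k$ has density $\prec1$ on a bounded set, the inverse of its covariance matrix is $\prec1$. Hence
$$\max_{k\le\tau}|M_k|\prec E_\delta'+\bar\eta_\tau^{5/4}.\tag{4.18}$$

By Lemmas 4.3 and 4.6, the first coordinate of $M$ has quadratic variation
$$[M^{(1)}]_\tau=\frac94\sum_{j\le\tau}s_j^4\chi_j^2\bar\iota_j^2=\frac98\sum_{j\le\tau}\eta_j^2s_j^2+O_\prec(\bar\eta_\tau^{9/4}).$$
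Let $i\le\tau$ attain $\bar\eta_\tau$. By (A.2) and Lemma 4.1, $\tau\delta\ge L^{-C}$, and $m_j^*\le2m_i^*$ for at least $L^{-C}s_i^{-2}$ indices $j\le\tau$ near $i$. As $\bar\eta_\tau\le\delta^{3\kappa/4}$, we obtain $\bar\eta_\tau^2\prec[M^{(1)}]_\tau$.

The Burkholder–Davis–Gundy inequality and (4.18) now give, for every $q$,
$$\|\bar\eta_\tau\|_p\le L^C\big(\|E_\delta'\|_p+\delta^{3\kappa/16}\|\bar\eta_\tau\|_p\big)+O(\delta^q).$$
Absorb the second term on the left, use (4.17), and let $\kappa\downarrow0$. ∎

**Theorem 4.9.** *Let Assumption 2.1 hold with $\nu\ge1$, and use the standard filter. Then, as random elements of $L^1(D)$,*
$$\delta^{-1/4}(\hat\mu_n-\mu_n)\ \Longrightarrow\ \mathcal D_{\Pi_T}\Xi,\qquad\Xi=\frac3{\sqrt8}\int_0^TX_t^{-5/4}\begin{pmatrix}1\\-X_t\end{pmatrix}dW_t',$$
*where $W'$ is a Brownian motion independent of $X$. The limit is almost surely nonzero.*

*Proof.* As above, $\mathbb P(\tau=n)\to1$ and $\bar\eta_\tau=O_{\mathbb P}(\delta^{1/4})$. The step function $t\mapsto m^*_{\lfloor t/\delta\rfloor+1}$ tends to $X$ uniformly in probability, and so $\|\tilde\mu_n-\Pi_T\|\to0$ in probability. By Proposition 4.7 it suffices to prove $(X,\delta^{-1/4}M_\tau)\Rightarrow(X,\Xi)$.

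Consider the martingales
$$U_t^\delta=\sqrt\delta\sum_{j\le(t/\delta)\wedge\tau}\bar\iota_j,\qquad V_t^\delta=\sum_{j\le(t/\delta)\wedge\tau}\sqrt{2\delta\gamma_j}\,\chi_j\bar\iota_j.$$
Their largest jumps tend to zero in $L^2$. By Lemmas 4.3 and 4.6, their quadratic variations tend to $t$ and their covariation tends to $0$, in probability. Under these conditions the martingale central limit theorem [5, Theorem 7.1.4] gives convergence to a planar Brownian motion.

We identify its first coordinate. Lemma 4.4 with $\Psi=2\sqrt x$, and Itô's formula for $2\sqrt X$, give
$$\sum_{j\le k}(m_j^*)^{-1/2}K_j^*\iota_j^*=W_{k\delta}+O_\prec(\bar\eta_k).$$
Lemmas 4.1 and 4.3 allow us to replace $(m_j^*)^{-1/2}K_j^*$ by $\sqrt\delta$. Lemma 4.6 allows us to replace $\iota_j^*$ by $\bar\iota_j$. Thus $U^\delta\to W$ uniformly in probability. Since $X$ is a measurable function of $W$, we get $(X,V^\delta)\Rightarrow(X,W')$ with $W'$ independent of $X$.

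Finally,
$$\delta^{-1/4}M_\tau=\frac3{\sqrt8}\sum_{j\le\tau}(m_j^*)^{-1/4}F'(m_j^*)\,(V^\delta_{j\delta}-V^\delta_{(j-1)\delta}).$$
Stochastic integrals converge in law jointly with their adapted integrands and martingale integrators, provided these converge jointly and the expected quadratic variations are bounded [9, Theorem 2.2]. This gives the limit.

Given $X$, the vector $\Xi$ is Gaussian. Its covariance is nonsingular because $X$ is not constant. Since $\Pi_T$ has a density, the limit is nonzero. ∎

**Corollary 4.10.** *Assume the conditions of Theorem 4.9 and Lemma 3.2, and let $f(\theta)=a$. Suppose that, given the data, $\|(f,\mu_n^N)-(f,\mu_n)\|_p\le c_nN^{-1/2}+d_n\delta^{1/2}$ for all $N$. Then $\delta^{1/4}d_n$ is bounded away from zero in probability as $\delta\to0$.*

*Proof.* Letting $N\to\infty$ gives $\delta^{1/4}d_n\ge\delta^{-1/4}|(f,\hat\mu_n-\mu_n)|$. The right hand side converges in law to $|\operatorname{Cov}_{\Pi_T}(a,\theta)\cdot\Xi|$, which is positive almost surely. ∎

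**Remark 4.11.** With the modified filter and $\nu\ge1+3p/2$, the full rate of [7] is attainable on $[0,T]$ up to a factor $\delta^{-o(1)}$. Draw $N$ parameters from $\mu_0$ and weight them by $e^{\hat\ell_k}$, without jittering or resampling. On $\{\tau=n\}$, the integrated form of (4.16) gives $d\hat\mu_k/d\mu_0\prec1$. The importance sampling error for a bounded test function is then $O(L^CN^{-1/2})$. By (4.17) and Theorem 4.8, the total $L^p$ error over data and particles is at most $\delta^{-o(1)}(N^{-1/2}+\delta^{1/2})$, uniformly in $k\le n$.

## 5 Conclusion

With the standard Kalman inner layer, the bound of [7] cannot be extended to a fixed time horizon. For the CIR drift, with the other parameters known, the correct exponent in $L^p$ is $\min\{1/4,(\nu-1)^+/(3p)\}$. Exact transition moments do not improve it. Evaluating the variance at the raw observation does improve it whenever $\nu>1+3p/4$.

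For the modified filter we have proved only an upper bound. Its sharpness remains open, as do the cases of unknown volatility, parameter dependent loadings and several factors.

## Appendix. Facts about the CIR process

We have $X_t=e^{-\alpha t}Z_{(e^{\alpha t}-1)/(4\alpha)}$, where $Z$ is a squared Bessel process of dimension $4a$ started at $x_0$. For the properties of $Z$ used below, see [15, Chapter XI]. The first three estimates hold on $[0,T+2]$, uniformly over $D$, outside a negligible event.

**Size.** By comparison with the squared norm of a Brownian motion, $\sup X$ has an exponential tail. Hence
$$\sup X\le L.\tag{A.1}$$

**Continuity.** On an interval $I$ with endpoints on the grid, (F1) gives $\sup_IX-\inf_IX\prec(|I|\sup_IX)^{1/2}+|I|$. Distinguishing whether $\sup_IX$ exceeds $|I|$, we obtain
$$|\sqrt{X_t}-\sqrt{X_u}|\le L^C\sqrt{|t-u|+\delta}.\tag{A.2}$$

**The inverse integral.** Let $A_t=\int_0^tdu/X_u$. Then $\log X_t=\log x_0-\alpha t+(a-\frac12)A_t+\beta_{A_t}$ for a Brownian motion $\beta$. While $X$ stays in $[\delta,1/\delta]$, the process $(a-\frac12)u+\beta_u$ stays in an interval of length $O(\sqrt L)$. In each period of length $L$ it leaves that interval with probability bounded below. Hence
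$$A_t\le L^2\quad\text{until $X$ leaves }[\delta,1/\delta].\tag{A.3}$$

**Small values.** As $u\downarrow0$,
$$\mathbb P(X_*\le u)=u^{(\nu-1)^++o(1)}.\tag{A.4}$$
Indeed, for $\nu>1$ the process $Z$ reaches $u<x_0$ with probability $(u/x_0)^{\nu-1}$. Conditioned on doing so, it evolves until then as a squared Bessel process of dimension $4-2\nu<2$. Such a process reaches zero before any given positive time with positive probability. This proves (A.4) for $\nu>1$. For $\nu\le1$, compare with indices decreasing to $1$.
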